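\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\LP}{L_{\mathsf{PAC}}}
\newcommand{\LR}{L_{\mathsf{reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Estimation Under Arbitrarily Correlated Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

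\begin{document}
\maketitle

\begin{abstract}
We consider robust estimation from $n$ samples when the set of corrupted samples is drawn from a known but otherwise arbitrary law $\pi$. Heterogeneous corruption rates, untrusted batches, corrupted nodes of a network and colluding workers are all special cases. We define a single quantity $f(\pi,d)$ in terms of Gaussian width and show that it governs $d$-dimensional Gaussian mean estimation for every $\pi$. Squared error $O(f(\pi,d))$ is achievable under $\pi$, and squared error $\Omega(f(\pi,d))$ is unavoidable once the adversary controls the union of $O(\log n)$ independent draws from $\pi$. The constants are universal, and the order $\log n$ cannot be lowered. Analogous theorems hold for bounded distributions and linear regression. For independent corruptions, the $\sqrt d$ gap left by Chaudhuri, Li and Courtade is replaced by a polylogarithmic factor in $n$.
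\end{abstract}

\section{Introduction}

Robust statistics asks how well a parameter can be estimated when some samples are outliers. In Huber's model \cite{huber}, all samples are corrupted independently and with the same probability. Chaudhuri, Li and Courtade \cite{clc} let sample $i$ have its own known corruption probability $\lambda_i$. They related the minimax squared error to
\begin{equation}\label{eq:clc}
F(\bm\lambda,d)=\min_{\tau\ge0}\left(\frac{d}{|\{i:\lambda_i\le\tau\}|}+\tau^2\right).
\end{equation}
Their bounds match for bounded distributions, and differ by a factor $\sqrt d$ for Gaussian means and for regression. They asked to close this gap and called for new measures of robustness for heterogeneous errors.

In federated learning, crowdsourcing and sensor networks, corruptions are also dependent. One faulty device spoils many readings, and one coalition of workers spoils many labels. Dependence changes the rate polynomially. If each sample is corrupted with probability $\epsilon$, the bias is of order $\epsilon$ under independence, but only $\epsilon/\sqrt k$ when samples fail in known batches of size $k$ \cite{qv}. A few such structures have been analyzed, each by its own argument. We treat all of them together.

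\begin{definition}[$\pi$-contamination]\label{def:model}
Let $\pi$ be a law on subsets of $[n]$. Draw $X_1,\dots,X_n$ i.i.d.\ from $P$ and, independently, $B\sim\pi$. An adversary who knows $P$, the $X_i$ and $B$ outputs $Z_1,\dots,Z_n$, possibly at random, with $Z_i=X_i$ for all $i\notin B$. The estimator is given $\pi$ and the $Z_i$, but not $B$.
\end{definition}

For a product law $\pi$ this is the model of \cite{clc}. We call one draw from $\pi$ an \emph{attack}, and write $\pi^{\cup k}$ for the law of the union of $k$ independent attacks. Passing from $\pi$ to $\pi^{\cup k}$ is the general form of multiplying small corruption rates by $k$.

\subsection{Our results}

As in \cite{clc}, we measure error by a quantile. For a class $\cD$ of distributions $P$ with means $\mu_P$, let
\[
\LP(\pi,\cD)=\inf_{\hat\mu}\ \sup_{P\in\cD,\ \text{adversary}}\ \inf\left\{s:\Pr\left[\|\hat\mu(Z)-\mu_P\|_2^2\ge s\right]\le1/5\right\}.
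\]
The symbol $\lesssim$ hides universal constants, $\Delta_n$ is the probability simplex, and inequalities between vectors are coordinatewise. The Gaussian width of a finite set $\cA\subset\R^n$ is $\GW(\cA)=\E\max_{a\in\cA}\ip aG$, where $G\sim\cN(0,I_n)$.

\begin{definition}[Effective corruption rate]\label{def:f}
A \emph{trimming} of $w\in\Delta_n$ is a vector $a$ with $0\le a\le w$ and $\|a\|_1\ge3/4$. A finite family $\cA$ of trimmings \emph{evades} $\pi$ if, with probability at least $9/10$ over $B\sim\pi$, some $a\in\cA$ vanishes on $B$. Let $\rho_\pi(w)$ be the infimum of $\GW(\cA)$ over such families, with $\inf\emptyset=\infty$, and put
\[
f(\pi,d)=\inf_{w\in\Delta_n}\left(d\|w\|_2^2+\rho_\pi(w)^2\right).
\]
\end{definition}

The quantity $\rho_\pi(w)$ replaces the weighted rate $w^T\bm\lambda$ of \cite{clc}. It charges for uncertainty about where the outliers are. A trimming may discard many clean samples, if that lets a simpler family handle most attacks.

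Throughout, $K=\lceil C\log(2n)\rceil$ for a sufficiently large universal constant $C$.

\paragraph{Mean Estimation for Bounded Distributions:}
Let $\cD_r^b$ be the class of distributions on the Euclidean ball of radius $r$ in $\R^d$.

\begin{theorem}\label{thm:bounded}
For every $n$, $d$ and $\pi$,
\[
\LP(\pi,\cD_r^b)\ \lesssim\ r^2\min\{1,f(\pi,1)\}\ \lesssim\ \LP(\pi^{\cup K},\cD_r^b).
\]
\end{theorem}

\paragraph{Mean Estimation for Gaussians:}
Let $\cD_d^{\cN}=\{\cN(\mu,I_d):\mu\in\R^d\}$. The following is our main theorem.

\begin{theorem}\label{thm:gauss}
For every $n$, $d$ and $\pi$, including the case $f(\pi,d)=\infty$,
\[
\LP(\pi,\cD_d^{\cN})\ \lesssim\ f(\pi,d)\ \lesssim\ \LP(\pi^{\cup K},\cD_d^{\cN}).
\]
\end{theorem}

Applied to the laws $\pi^{\cup k}$, the theorem determines how many attacks can be tolerated at a given accuracy, up to a factor $O(\log n)$ in their number and a constant in the accuracy. The two sides do refer to different amounts of corruption, and they must: with only $\frac1{20}\log_2n$ attacks, the lower bound can fail by a polynomial factor (Proposition~\ref{prop:log}).

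\paragraph{Linear Regression:}
Let $\Sigma\succ0$ and $\sigma>0$ be known. A clean sample is $(W,Y)$ with $W\sim\cN(0,\Sigma)$ and $Y\mid W\sim\cN(W^T\beta,\sigma^2)$. Define $\LR(\pi)$ like $\LP$, with loss $\|\hat\beta-\beta\|_\Sigma^2=(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)$.

\begin{theorem}\label{thm:reg}
There is $K'\lesssim\log^{3/2}(2n)$ such that $\sigma^2f(\pi,d)\lesssim\LR(\pi^{\cup K'})$ for every $\pi$. If $f(\pi,d)$ is below a small universal constant, then $\LR(\pi)\lesssim\sigma^2f(\pi,d)$.
\end{theorem}

\paragraph{Consequences:}
In many models one attack contains $K$ independent smaller attacks. We then get upper and lower bounds for the same $\pi$.

\begin{corollary}\label{cor:examples}
(a) Partition $[n]$ into batches of sizes $k_j$, and corrupt batch $j$ independently with probability $\lambda_j$. Put $\lambda^*_i=\lambda_j/\sqrt{k_j}$ for $i$ in batch $j$. Then
\[
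\LP(\pi,\cD_d^{\cN})\gtrsim\frac{F(\bm\lambda^*,d)}{\log^2(2n)},\qquad
\LR(\pi)\gtrsim\frac{\sigma^2F(\bm\lambda^*,d)}{\log^3(2n)}.
\]
If all $\lambda_j\le1/100$, then $f(\pi,d)\lesssim F(\bm\lambda^*,d)\log(2n)$.

(b) Index $n=m^2$ samples by (worker, task) pairs. Let $B=A\times A'$, where $A,A'$ are independent uniform $k$-subsets of $[m]$ and $1\le k\le m/2$. Then
\[
\frac d{m^2}+\frac{k^3}{m^4\log^3m}\ \lesssim\ \LP(\pi,\cD_d^{\cN})\ \lesssim\ \frac d{m^2}+\frac{k^3\log m}{m^4}.
\]
\end{corollary}

With all $k_j=1$, part (a) shows that the thresholding estimators of \cite{clc} are optimal up to factors that do not depend on $d$, in the whole regime treated there. In part (b), the squared bias is smaller by a factor of about $k$ than the marginal rate $k^2/m^2$ suggests.

We can also bound the value of choosing the corrupted set after seeing the data. For a family $\cB$ of subsets of $[n]$, let $L_{\mathsf{adp}}(\cB)$ be the minimax PAC rate for $\cD_d^{\cN}$ when the adversary picks $B\in\cB$ as a function of the clean samples.

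\begin{corollary}\label{cor:adaptive}
For every nonempty $\cB$, we have $L_{\mathsf{adp}}(\cB)\lesssim\sup_\pi\LP(\pi^{\cup K},\cD_d^{\cN})$, where $\pi$ ranges over laws on $\cB$.
\end{corollary}

\paragraph{Upper bound techniques}
The estimator picks a trimming whose weighted mean moves little when it is trimmed a second time. Generic chaining bounds its error by the width of the family.

\paragraph{Lower bound techniques}
The lower bound is the main contribution. Knowing only that no good family of trimmings exists, we must construct an adversary that defeats every estimator. It must reproduce the entire law of an i.i.d.\ sample, although its own opportunities to corrupt are dependent. There are three steps.

First, convex duality produces a nonnegative sub-Gaussian vector with a constant fraction of its expected mass on $B$. Second, we show that the overlap of two independent copies of such a vector, after truncation and scaling by about $1/\sqrt{\log n}$, has an exponential moment controlled by its mean alone (Lemma~\ref{lem:overlap}). This would be false without nonnegativity. It means that an observer who sees the vector in Gaussian noise cannot locate it well. Third, we reveal the vector gradually through a Brownian motion. To the observer, this sparse drift looks like a drift spread over a constant fraction of the coordinates. After $O(\log n)$ attacks every targeted coordinate has received enough apparent drift, and we stop each one exactly at its target.

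\subsection{Related Works}

The closest work is \cite{clc}, which treats product laws $\pi$. Untrusted batches were introduced by Qiao and Valiant \cite{qv}, with efficient algorithms in \cite{clm,jo}. Ng, Berrett and Yu \cite{nby} give minimax rates for Gaussian means with contaminated batches of unequal sizes under privacy constraints. Acharya et al.\ \cite{ajksz} study random graphs with corrupted nodes. Arbitrary families of corruptible sets are standard in cryptography \cite{hm}, but we know of no earlier general characterization of estimation rates for them. Adaptive and oblivious adversaries are compared in \cite{chlln,bv}, for models that are symmetric in the samples. Semi-verified learning \cite{csv,cckl} concerns corruption rates close to one.

Several ingredients come from elsewhere. Our estimator is a form of resilience \cite{scv}, restricted to a chosen family of deletions. The shape of Theorem~\ref{thm:gauss}, in which a covering obstruction is shown to be the only one up to a logarithm, follows the Kahn--Kalai conjecture \cite{kk,fknp,pp}. The planted second moment viewpoint is that of \cite{abdl,mnsz}. Sub-Gaussian distributions are obtained by a minimax argument in \cite{dgln}, and the coupling form of Gaussian width appears in \cite{vh}. Hiding a drift in the innovation process comes from the insider trading models of Kyle and Back \cite{kyle,back}. For independent corruptions, Luo and Gao \cite{lg} use contaminated Gaussians that imitate clean shifted ones.

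\textit{Organization:} Section~\ref{sec:bounded} states the three general propositions and applies them to bounded distributions. Sections~\ref{sec:gauss} and~\ref{sec:reg} treat Gaussian means and regression, and Section~\ref{sec:disc} lists open problems. The appendices prove the general propositions and the corollaries.

\section{Mean Estimation for Bounded Distributions}\label{sec:bounded}

\subsection{Upper Bound}

We describe the estimator for a general feature map $\phi$ with values in a normed space. Fix $w\in\Delta_n$ and a family $\cA$ of trimmings of $w$. Write $a\wedge a'$ for the coordinatewise minimum, and $\bar\phi(a)=\sum_ia_i\phi(Z_i)/\|a\|_1$. The estimate of $\E_P\phi$ is $\bar\phi(\hat a)$, where
\begin{equation}\label{eq:est}
\hat a\in\arg\min_{a\in\cA}\ \max_{a'\in\cA}\ \|\bar\phi(a)-\bar\phi(a\wedge a')\|.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\Phi(a)=\|\sum_ia_i(\phi(X_i)-\E_P\phi)\|$. Suppose that for some $D\ge1$,
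\begin{equation}\label{eq:tail}
\Pr\left[\Phi(a)>\|a\|_2(\sqrt D+x)\right]\le e^{-x^2/2}\qquad\text{for all }a\in\R^n,\ x\ge0.
\end{equation}
Then the following holds with probability at least $0.99$ over the clean samples. Whenever some member of $\cA$ vanishes on the corrupted set,
\[
\|\bar\phi(\hat a)-\E_P\phi\|\lesssim\sqrt D\|w\|_2+\GW(\cA).
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. If $f(\pi,D)<\infty$, choose $w$ and an evading family $\cA$ that attain it within a factor of two. The squared error is then $O(f(\pi,D))$ with probability at least $0.89$.

For $P\in\cD_r^b$ take $\phi(z)=z/r$. Then $\E\Phi(a)\le\|a\|_2$, and McDiarmid's inequality gives \eqref{eq:tail} with $D=1$. The estimate $0$ has squared error at most $r^2$. This proves the upper bound in Theorem~\ref{thm:bounded}.

\subsection{Lower Bound}

Call a random vector $x$ \emph{sub-Gaussian} if $\E e^{\ip yx}\le e^{\|y\|_2^2/2}$ for all $y$. This implies $\E x=0$ and $\E x_i^2\le1$.

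\begin{definition}[Witness]
Let $t>0$ and $S\subseteq[n]$. A \emph{$(t,S)$-witness} for $\pi$ is a random vector $u\in[0,\infty)^n$, jointly distributed with $B\sim\pi$, such that $u-t\one$ is sub-Gaussian and
\[
\E\left[u_i\one\{i\in B\}\right]\ge t/80\qquad\text{for all }i\notin S.
\]
\end{definition}

The next two propositions divide the samples at each accuracy $t$. There is a set $S$ for which an effective sample size of $|S|/2$ is available with bias $O(t)$. All samples outside $S$ can be shifted by $t$ undetectably.

\begin{proposition}[Trimmings or a witness]\label{prop:witness}
For every $\pi$ and $t>0$ there is a set $S$ such that $\pi$ has a $(t,S)$-witness and, if $S\ne\emptyset$, some $w\in\Delta_n$ satisfies $\|w\|_\infty\le2/|S|$ and $\rho_\pi(w)\le t/4$.
\end{proposition}

\begin{proposition}[Hiding a shift]\label{prop:hide}
Suppose that $\pi$ has a $(t,S)$-witness with $t\ge n^{-1/2}$. Let $\ell\ge1$ be an integer, and let $h\in\R^n$ vanish on $S$ and satisfy $\|h\|_\infty\le\ell t$. Then there is a joint law of $(g,B,\tilde g)$ such that:
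\begin{itemize}
\setlength\itemsep{0em}
\item $g\sim\cN(0,I_n)$ and $B\sim\pi^{\cup\ell K}$ are independent;
\item $\tilde g_i=g_i$ for all $i\notin B$;
\item the law of $\tilde g$ is within total variation distance $\ell/(10^4n)$ of $\cN(h,I_n)$.
\end{itemize}
\end{proposition}

They are proved in Appendices~\ref{app:witness} and~\ref{app:hide}. In each application we build the clean samples from $g$ and the observed samples from $\tilde g$ by the same coordinatewise rule. The conditional law of the observed samples, given the clean samples and $B$, is then an adversary in the sense of Definition~\ref{def:model}.

\subsection{Proving Minimax Optimality}

Let $t>0$ be finite with $t^2\le f(\pi,d)$, and take $S$ from Proposition~\ref{prop:witness}. If $S\neq\emptyset$, then $\|w\|_2^2\le\|w\|_\infty$ gives $t^2\le2d/|S|+t^2/16$. Therefore
\begin{equation}\label{eq:size}
t^2\le f(\pi,d)\quad\Longrightarrow\quad\pi\text{ has a $(t,S)$-witness with }|S|\le3d/t^2.
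\end{equation}

For Theorem~\ref{thm:bounded}, use \eqref{eq:size} with $d=1$ and $t^2=\min\{1,f(\pi,1)\}$. Note that $t^2\ge1/n$. Put $\delta=t/20$ and consider the two clean samples $X_i^\pm=r\,\mathrm{sign}(g_i\pm\delta)\,e_1$. Their means are at distance at least $r\delta$.

Apply Proposition~\ref{prop:hide} with $\ell=1$ and $h=\mp\delta\one_{S^c}$, and let $Z_i^\pm=r\,\mathrm{sign}(\tilde g_i\pm\delta)\,e_1$. By Pinsker's inequality, the laws of $Z^+$ and $Z^-$ are at total variation distance at most
\[
2\cdot10^{-4}+\TV\left(\cN(\delta\one_S,I_n),\cN(-\delta\one_S,I_n)\right)\le2\cdot10^{-4}+\delta\sqrt{|S|}\le0.1.
\]
So under one of the two hypotheses, any estimator errs by at least $r\delta/2$ with probability at least $0.45$. This completes the proof of Theorem~\ref{thm:bounded}.

\section{Mean Estimation for Gaussian Distributions}\label{sec:gauss}

\paragraph{Upper Bound:}
Take $\phi(z)=z$. Then $\Phi(a)$ is distributed as $\|a\|_2$ times the norm of a standard Gaussian vector in $\R^d$. So \eqref{eq:tail} holds with $D=d$, and Proposition~\ref{prop:upper} gives $\LP(\pi,\cD_d^{\cN})\lesssim f(\pi,d)$.

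\subsection{Lower Bound and Minimax Rate}

Proposition~\ref{prop:hide} can send the samples outside $S$ to one common law, for every mean in a ball. This is why no power of $d$ is lost.

\begin{lemma}\label{lem:gauss}
If $\pi$ has a $(t,S)$-witness with $|S|\le3d/t^2$, then $\LP(\pi^{\cup K},\cD_d^{\cN})\gtrsim t^2$.
\end{lemma}

\begin{proof}
Define the \emph{ideal experiment} to have independent samples, with law $\cN(\mu,I_d)$ on $S$ and $\cN(0,I_d)$ off $S$. If $t<n^{-1/2}$, replace $S$ by $[n]$. The bound on $|S|$ still holds, and the ideal experiment needs no corruption.

Otherwise let $0<\|\mu\|_2\le t$ and $e=\mu/\|\mu\|_2$. Write $X_i=\mu+g_ie+G_i^\perp$, where $G_i^\perp$ is independent standard Gaussian noise orthogonal to $e$. Replace $g$ by the vector $\tilde g$ of Proposition~\ref{prop:hide}, with $h=-\|\mu\|_2\one_{S^c}$. The result is within $10^{-4}$ of the ideal experiment in total variation.

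Draw $\mu\sim\cN(0,\frac{t^2}{100d}I_d)$, so that $\|\mu\|_2\le t$ with probability at least $0.99$. In the ideal experiment the posterior is Gaussian with covariance $s^2I_d$, where
\[
s^{-2}=100d/t^2+|S|\le103d/t^2.
\]
By Anderson's inequality, the squared error of any estimator stochastically dominates $s^2\chi^2_d$. The Chernoff bound gives
\begin{equation}\label{eq:chi}
\Pr[\chi^2_d\le d/10]\le(e^{0.9}/10)^{d/2}<1/2.
\end{equation}
So, on average over the prior, the squared error in the corrupted experiment is at least $t^2/1030$ with probability at least $0.48$. The same then holds for some fixed $\mu$.
\end{proof}

Lemma~\ref{lem:gauss} and \eqref{eq:size} apply to every finite $t$ with $t^2\le f(\pi,d)$. This proves Theorem~\ref{thm:gauss}. The number of attacks in it has the right order.

\begin{proposition}\label{prop:log}
For $n=2^m$ with $m\ge20$, there is a law $\p{}i$ with $f(\pi,1)\ge n^{-0.84}$ such that $\LP(\pi^{\cup k},\cD_1^{\cN})\lesssim n^{-0.9}\log n$ for all $k\le m/20$.
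\end{proposition}

\begin{proof}
Identify $[n]$ with $\{0,1\}^m$, and let $\pi$ be uniform on the sets $B_j=\{x:x_j=1\}$. If $\rho_\pi(w)<\infty$, then $w(B_j)\le1/4$ for at least $0.9m$ indices $j$. By subadditivity, the entropy of $w$ is at most $(0.9\cdot0.812+0.1)m\le0.84m$ bits. Jensen's inequality then gives $\|w\|_2^2\ge n^{-0.84}$.

For $J\subseteq[m]$, let $\bar Z_J$ be the mean of the samples indexed by $\{x:x_J=0\}$. There are at most $n$ sets $J$, and each one with $|J|\le2k$ uses at least $n^{0.9}$ samples. With probability $0.99$, all these means have error at most $\varepsilon=O(\sqrt{n^{-0.9}\log n})$ on the clean data.

Output $\bar Z_J$ for a set $J$ of size at most $k$ that minimizes $\max_{|J'|\le k}|\bar Z_J-\bar Z_{J\cup J'}|$. The set $J^*$ of attacked indices has objective at most $2\varepsilon$. Comparing the output with $\bar Z_{J\cup J^*}$ shows that its error is at most $3\varepsilon$.
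\end{proof}

\section{Linear Regression}\label{sec:reg}

After a change of variables we may assume $\Sigma=I_d$ and $\sigma=1$. Let $P_\beta$ be the law of one clean sample.

\paragraph{Upper Bound:}
The set on which the density of $P_\beta$ exceeds that of $P_{\beta'}$ is $\{(x,y):(y-x^T\beta)^2<(y-x^T\beta')^2\}$. It is determined by the signs of two linear forms, so the class $\mathcal H$ of all such sets has VC dimension $O(d)$.

Take $\phi(z)=(\one\{z\in H\})_{H\in\mathcal H}$ with the supremum norm. The weighted VC bound gives $\E\Phi(a)\lesssim\sqrt d\|a\|_2$ \cite[Appendix E]{clc}. McDiarmid's inequality then gives \eqref{eq:tail} with $D=O(d)$. By Proposition~\ref{prop:upper}, we can estimate all the probabilities $P_\beta(H)$ uniformly to within $O(\sqrt{f(\pi,d)})$.

Let $\hat\beta$ minimize the uniform distance to these estimates, up to an additive $n^{-1/2}$. Then
\[
\frac2\pi\arctan\frac{\|\hat\beta-\beta\|_2}2=\TV(P_{\hat\beta},P_\beta)=\sup_{H\in\mathcal H}|P_{\hat\beta}(H)-P_\beta(H)|\lesssim\sqrt{f(\pi,d)},
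\]
where the leading $2/\pi$ is the numerical constant. When $f(\pi,d)$ is small enough, this gives $\|\hat\beta-\beta\|_2^2\lesssim f(\pi,d)$.

\paragraph{Lower Bound:}
Take any finite $t$ with $1/n\le t^2\le f(\pi,d)$, and take $S$ from \eqref{eq:size}. Put $\ell=\lceil\sqrt{2\log(200n)}\rceil$ and $K'=\ell K$. Draw $\beta\sim\cN(0,\frac{t^2}{100d}I_d)$. With probability at least $0.98$ we have $\|\beta\|_2\le t$ and $\max_i|W_i^T\beta|\le\ell t$.

On this event, write $Y_i=W_i^T\beta+g_i$. Conditionally on $\beta$ and the covariates, apply Proposition~\ref{prop:hide} with $h_i=-W_i^T\beta$ for $i\notin S$. Off this event, make no changes. The joint law of $\beta$ and the data is now within $0.03$ of one in which the responses outside $S$ are pure noise.

In that experiment the posterior is Gaussian with precision matrix $(100d/t^2)I_d+\sum_{i\in S}W_iW_i^T$. Its expected trace is at most $103d^2/t^2$. So with probability at least $0.9$, at least $\lceil d/2\rceil$ of its eigenvalues are at most $2060d/t^2$. By Anderson's inequality and \eqref{eq:chi}, any estimator has squared error $\Omega(t^2)$ with probability at least $0.45-0.03$. This proves Theorem~\ref{thm:reg}.

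\section{Discussion and Future Work}\label{sec:disc}

The thresholding principle of \cite{clc} survives arbitrary dependence. Up to a logarithmic factor in the number of attacks, it suffices to fix the sample weights in advance and then trim. Dependence changes only how the weights should be scored.

Three questions remain. First, we do not determine the rate under exactly one attack for every $\pi$. Proposition~\ref{prop:log} shows that $f$ cannot do so. Our lower bounds also miss logarithmic effects near breakdown, such as those of semi-verified learning. A finer formula should allow each possible attack its own unbiased linear estimator, and charge the width of the resulting family. Second, the estimator \eqref{eq:est} is a search that takes exponential time in general. It would be useful to know for which succinctly described $\pi$ its rate is attainable in polynomial time. Third, our overlap bound needs nonnegativity. An extension to signed vectors would be a step toward arbitrary fixed designs.

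\appendix

\section{Upper Bound: Proofs}\label{app:upper}

We use two classical facts about a finite set $T\subset\R^n$. The Sudakov--Fernique inequality says that a $1$-Lipschitz map between Euclidean spaces does not increase $\GW(T)$. Talagrand's majorizing measure theorem \cite[Chapter 2]{tal} gives sets $T_k\subseteq T$ with $|T_k|\le2^{2^k}$ and
\[
\max_{a\in T}\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(a,T_k)\lesssim\GW(T).
\]

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $T=\{a\wedge a':a,a'\in\cA\}$. Since $a\wedge a'\ge a+a'-w$, each member of $T$ has $\ell_1$ norm at least $1/2$. Each has $\ell_2$ norm at most $\|w\|_2$. The map $(a,a')\mapsto a\wedge a'$ is $1$-Lipschitz, so $\GW(T)\le\GW(\cA\times\cA)=2\GW(\cA)$.

Let $k_0$ be the least integer with $2^{k_0}\ge D$. For each $k\ge k_0$, apply \eqref{eq:tail} with $x=5\cdot2^{k/2}$ to every vector in $T_{k+1}-T_k$, and for $k=k_0$ also to every vector in $T_{k_0}$. There are at most $2^{2^{k+2}}$ vectors at level $k$. By a union bound, with probability at least $0.99$ each such vector $b$ satisfies $\Phi(b)\le6\cdot2^{k/2}\|b\|_2$. Since $\Phi$ is a seminorm, summing along nearest points in $T_{k_0},T_{k_0+1},\dots$ gives
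\[
\varepsilon:=\max_{a\in T}\Phi(a)\lesssim\sqrt D\|w\|_2+\GW(\cA).
\]

Suppose $a^*\in\cA$ vanishes on the corrupted set. Then $\|\bar\phi(a\wedge a^*)-\E_P\phi\|\le2\varepsilon$ for all $a\in\cA$, including $a=a^*$. So the objective in \eqref{eq:est} is at most $4\varepsilon$ at $a^*$, and hence at $\hat a$. Comparing $\bar\phi(\hat a)$ with $\bar\phi(\hat a\wedge a^*)$ gives error at most $6\varepsilon$.
\end{proof}

\section{Trimmings or a Witness: Proofs}\label{app:witness}

Let $\cB$ be the support of $\pi$. A \emph{certificate} is a triple $(w,c,\psi)$, with $w\in\Delta_n$, $c:\cB\to\R^n$ and $\psi:\cB\to\R$, such that
\[
c_i(B)\ge w_i\one\{i\in B\}\quad\text{for all }i,B,\qquad\qquad\E_G\max_{B\in\cB}\left(\ip{c(B)}G-\psi(B)\right)\le0.
\]
These conditions force $c\ge0$ and $\psi\ge0$. Given $t>0$, define $\mathrm{cost}(B)=t\|c(B)\|_1+\psi(B)$.

\begin{lemma}\label{lem:cert}
Suppose that $\cB_0=\{B\in\cB:\mathrm{cost}(B)\le t/4\}$ is nonempty. For $B\in\cB_0$, the vector $a(B)=(w-c(B))_+$ is a trimming of $w$ that vanishes on $B$. Moreover, $\GW(\{a(B):B\in\cB_0\})\le t/4$.
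\end{lemma}

\begin{proof}
The first claim follows from $c(B)\ge0$, $\|c(B)\|_1\le1/4$ and $c_i(B)\ge w_i$ on $B$. Since $\psi\le t/4$ on $\cB_0$, we have $\GW(\{c(B):B\in\cB_0\})\le t/4$. Finally, $c\mapsto(w-c)_+$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Let $\mathcal X$ be the set of maps $x:\cB\to\R^n$ for which $x(B)$ is sub-Gaussian under $\pi$. It is convex and compact, and it contains $0$. Write $u=t\one+x(B)$ and
\[
m_i(x)=\E[u_i\one\{i\in B\}].
\]
Choose $x^*\in\mathcal X$ to minimize $\sum_i(t/40-m_i(x))_+$ subject to $u\ge0$, and let $V$ be the minimum. Put $S=\{i:m_i(x^*)<t/80\}$. Then $t\one+x^*(B)$ is a $(t,S)$-witness. Suppose $S\ne\emptyset$, so that $V>t|S|/80$.

Introduce multipliers $\omega\in[0,1]^n$ and $z:\cB\to[0,\infty)^n$. Then
\[
V=\min_{x\in\mathcal X}\ \sup_{\omega,z}\ \left\{\sum_i\omega_i\left(\frac t{40}-m_i(x)\right)-\E\ip{z(B)}u\right\}.
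\]
The expression is affine in $x$ and linear in $(\omega,z)$, and $\mathcal X$ is compact. By Sion's minimax theorem we may exchange the minimum and the supremum. Setting $c_i(B)=\omega_i\one\{i\in B\}+z_i(B)$, we obtain $\omega$ and $c$ with
\[
\frac t{40}\|\omega\|_1-t\,\E\|c(B)\|_1-\max_{x\in\mathcal X}\E\ip{c(B)}{x(B)}>\frac{t|S|}{80}.
\]
Both subtracted terms are nonnegative, so $\|\omega\|_1>|S|/2$. Let $w=\omega/\|\omega\|_1$, and divide $c$ by $\|\omega\|_1$ as well. Then $\|w\|_\infty\le2/|S|$ and
\begin{equation}\label{eq:dual}
t\,\E\|c(B)\|_1+\max_{x\in\mathcal X}\E\ip{c(B)}{x(B)}<t/40.
\end{equation}

For any coupling of $B\sim\pi$ with $G\sim\cN(0,I_n)$, Jensen's inequality shows that $x(B)=\E[G\mid B]$ lies in $\mathcal X$. So the maximum in \eqref{eq:dual} is at least the supremum of $\E\ip{c(B)}G$ over couplings. By Kantorovich duality \cite[Theorem 5.10]{vil}, that supremum equals
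\[
\inf_{\psi:\cB\to\R}\left\{\E\psi(B)+\E_G\max_{B\in\cB}\left(\ip{c(B)}G-\psi(B)\right)\right\}.
\]
Take a nearly optimal $\psi$, and add a constant to it so that the second term is zero. We obtain a certificate with
\begin{equation}\label{eq:cert}
\|w\|_\infty\le2/|S|,\qquad\E_{B\sim\pi}\,\mathrm{cost}(B)<t/40.
\end{equation}
Markov's inequality gives $\pi(\cB_0)\ge9/10$, and Lemma~\ref{lem:cert} gives $\rho_\pi(w)\le t/4$.
\end{proof}

\section{Hiding a Shift: Proofs}\label{app:hide}

Let $u$ be a $(t,S)$-witness with $t\ge n^{-1/2}$, and assume $S\ne[n]$. Set
\[
M=80n,\qquad\gamma=\frac1{4\sqrt{\log M}},\qquad\eta=\gamma t,\qquad v_i=\gamma\min\{u_i,Mt\}\,\one\{i\in B\}.
\]
Then $v$ is supported on $B$, and $0\le v_i\le\min\{\gamma u_i,M\eta\}$. We have $(u_i-Mt)_+\le u_i^2/(4Mt)$ and $\E u_i^2\le t^2+1\le2nt^2$. So truncating $u_i$ costs at most $t/160$ in expectation, and
\begin{equation}\label{eq:mean}
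\E v_i\ge\eta/160\qquad\text{for all }i\notin S.
\end{equation}

\subsection{Overlap Bound}

\begin{lemma}\label{lem:overlap}
Let $v'$ be an independent copy of $v$. For every $R\subseteq[n]$,
\[
\log\E\exp\ip{v_R}{v'_R}\le5\eta^2|R|.
\]
\end{lemma}

\begin{proof}
Put $H=\eta^2|R|$ and $x=u-t\one$. Let $Q$ be a probability measure with density at most $\Lambda$ with respect to the underlying one. Taking $y=\E_Qx$, we get
\[
e^{\|y\|_2^2}\le\E_Qe^{\ip yx}\le\Lambda e^{\|y\|_2^2/2},
\]
so $\|\E_Qx\|_2^2\le2\log\Lambda$. Since $0\le v\le\eta\one+\gamma x$, it follows that
\begin{equation}\label{eq:tilt}
\|\E_Qv_R\|_2^2\le2H+4\gamma^2\log\Lambda.
\end{equation}

For a tuple $T=(i_1,\dots,i_k)\in R^k$, write $v^T=v_{i_1}\cdots v_{i_k}$. Let $\mu_k=\E\ip{v_R}{v'_R}^k$. By independence,
\[
\mu_k=\sum_{T\in R^k}(\E v^T)^2,\qquad\mu_{k+1}=\sum_{T\in R^k}\left\|\E[v^T\cdot v_R]\right\|_2^2,
\]
where $v^T$ is a scalar. Also $\mu_1\le H$. Fix $k\ge1$, and split the second sum into two parts.

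If $\E v^T\ge(\eta/M)^k$, then $v^T/\E v^T$ is a probability density bounded by $M^{2k}$. By \eqref{eq:tilt}, the term for $T$ is at most
\[
(\E v^T)^2(2H+8\gamma^2k\log M)=(\E v^T)^2(2H+k/2).
\]
Each remaining term is at most $(\eta/M)^{2k}|R|M^2\eta^2$. These terms sum to at most $H^{k+1}M^{2-2k}\le H^{k+1}$. Therefore
\[
\mu_{k+1}\le(2H+k/2)\mu_k+H^{k+1}.
\]
By induction, $\mu_k\le\prod_{j=0}^{k-1}(3H+j/2)$. The binomial series now gives
\[
\sum_{k\ge0}\frac{\mu_k}{k!}\le(1-1/2)^{-6H}\le e^{5H}.\qedhere
\]
\end{proof}

\subsection{One Attack}

We use the following facts from filtering theory \cite[Chapter 7]{ls}. Let $V_s$ be a bounded process independent of a Brownian motion $\xi$, and let $dO_s=V_s\,ds+d\xi_s$ with $O_0=0$. Let $\cF_s$ be the filtration of $O$, and let $b_s$ be a progressively measurable version of $\E[V_s\mid\cF_s]$.
\begin{itemize}
\setlength\itemsep{0em}
\item[(F1)] The innovation $\bar\xi_s=O_s-\int_0^sb_r\,dr$ is a Brownian motion with respect to $\cF_s$.
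\item[(F2)] The KL divergence of the law of $(O_r)_{r\le s}$ from Wiener measure is $\frac12\E\int_0^sb_r^2\,dr$.
\end{itemize}

A \emph{round} runs this process for time $J=|S^c|$. Choose an ordering $i_1,\dots,i_J$ of $S^c$, independently of $(B,v,\xi)$, and include it in $\cF_0$. Put $V_s=v_{i_j}$ for $s\in[j-1,j)$. The \emph{apparent drift} of coordinate $i_j$ is
\[
A_{i_j}=\int_{j-1}^jb_s\,ds\ \ge0.
\]

\begin{lemma}\label{lem:round}
There is a distribution over orderings under which $\E A_i\ge\eta/160$ and $\E A_i^2\le10\eta^2$ for every $i\notin S$.
\end{lemma}

\begin{proof}
For any ordering we have $\E A_i=\E v_i$, so the first claim is \eqref{eq:mean}.

Fix an ordering and let $R=\{i_1,\dots,i_j\}$. By the Cameron--Martin formula, the density of $(O_s)_{s\le j}$ with respect to Wiener measure is
\[
\E_v\exp\left(\sum_{l\le j}v_{i_l}(O_l-O_{l-1})-\tfrac12\|v_R\|_2^2\right).
\]
Its second moment under Wiener measure is $\E\exp\ip{v_R}{v'_R}$. The KL divergence is at most the logarithm of this second moment. By Jensen's inequality, (F2) and Lemma~\ref{lem:overlap},
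\begin{equation}\label{eq:prefix}
\sum_{l\le j}\E A_{i_l}^2\le\E\int_0^jb_s^2\,ds\le10\eta^2j\qquad\text{for all }j\le J.
\end{equation}

Given a probability vector $\omega$ on $S^c$, order the coordinates by decreasing $\omega_i$. Summation by parts in \eqref{eq:prefix} gives $\sum_i\omega_i\E A_i^2\le10\eta^2$. Now apply von Neumann's minimax theorem to the finite game in which one player picks an ordering, the other picks $i$, and the payoff is $\E A_i^2$.
\end{proof}

\subsection{Exact Shifts from $K$ Attacks}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
First let $\ell=1$. By flipping signs of coordinates we may assume $0\le h_i\le t$. For $i\in S$, let $g_i=\tilde g_i$ be independent standard Gaussians, independent of everything below.

Run $K$ independent rounds in succession, with orderings from Lemma~\ref{lem:round}. Round $k$ uses its own attack $B^k$ and yields apparent drifts $A_i^k$. Put $B=\bigcup_kB^k$. Let $V,O,\xi,\bar\xi,b,\cF$ now refer to the concatenated process on $[0,KJ]$, with all orderings included in $\cF_0$. Let $E_i$ be the set of times assigned to coordinate $i$. These sets are disjoint, each has length $K$, and they are known at time zero.

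\emph{Every coordinate receives enough drift.} Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Lemma~\ref{lem:round} gives
\[
\E e^{-\theta A_i^k}\le\exp(-\theta\eta/160+5\theta^2\eta^2)\qquad\text{for }\theta\ge0.
\]
The rounds are independent, so $\Pr[\sum_kA_i^k\le K\eta/320]\le e^{-cK}$ for a universal $c>0$. Choose the constant in $K$ so large that $ne^{-cK}\le1/(10^4n)$ and $\gamma\sqrt K\ge320$. Then, with probability at least $1-1/(10^4n)$,
\begin{equation}\label{eq:enough}
\int_{E_i}b_s\,ds\ge\sqrt K\,t\qquad\text{for all }i\notin S.
\end{equation}

\emph{Stopping at the target.} For $s\in E_i$, let $I_s=1$ if $\int_{E_i\cap[0,s]}b_r\,dr<\sqrt Kh_i$, and let $I_s=0$ otherwise. This process is progressively measurable for $\cF_s$. With a further independent Brownian motion $\xi'$, define for $i\notin S$
\begin{align*}
g_i&=K^{-1/2}\int_{E_i}\left(I_s\,d\xi_s+(1-I_s)\,d\xi'_s\right),\\
\bar g_i&=K^{-1/2}\int_{E_i}\left(I_s\,d\bar\xi_s+(1-I_s)\,d\xi'_s\right),\\
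\tilde g_i&=K^{-1/2}\int_{E_i}\left(I_s\,dO_s+(1-I_s)\,d\xi'_s\right).
\end{align*}

Consider the filtration that contains the orderings, all the attacks and all of $V$ at time zero, and then reveals $(\xi,\xi')$. It contains $\cF_s$. In this filtration, $\int(I\,d\xi+(1-I)\,d\xi')$ is a continuous martingale with quadratic variation $s$. By L\'evy's theorem it is a Brownian motion independent of the information at time zero. So $g\sim\cN(0,I_n)$, independently of $B$.

By (F1), the same argument applies to $\int(I\,d\bar\xi+(1-I)\,d\xi')$ in the filtration generated by $\cF_s$ and $\xi'$. So $\bar g$ is a standard Gaussian vector indexed by $S^c$.

Since $dO=d\xi+V\,ds=d\bar\xi+b\,ds$, we have
\begin{align*}
\tilde g_i-g_i&=K^{-1/2}\int_{E_i}I_sV_s\,ds,\\
\tilde g_i-\bar g_i&=K^{-1/2}\int_{E_i}I_sb_s\,ds=\min\left\{h_i,\ K^{-1/2}\int_{E_i}b_s\,ds\right\}.
\end{align*}
The first difference is zero for $i\notin B$. On the event \eqref{eq:enough}, the second equals $h_i$ for all $i\notin S$. This proves the case $\ell=1$.

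\emph{Larger shifts.} The case $\ell=1$ with target $h/\ell$ defines a Markov kernel from $(g,B)$ to $\tilde g$. Apply it $\ell$ times with independent draws from $\pi^{\cup K}$. Before the $j$-th application subtract $(j-1)h/\ell$ from the current vector, and add it back afterwards. Coordinates outside the union of the attacks never change. By the data processing and triangle inequalities, the total variation errors add.
\end{proof}

\section{Consequences: Proofs}

Suppose $B'\sim\pi'$ and $B\sim\pi$ can be coupled with $B'\subseteq B$. Then the minimax rate under $\pi$ is at least that under $\pi'$, because the adversary can sample $B'$ given $B$.

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) Let $\tau^2=F(\bm\lambda^*,d)/2$, $t=\tau/K$ and $S=\{i:\lambda_i^*\le\tau\}$. By \eqref{eq:clc}, $|S|\le d/\tau^2\le d/t^2$. Let $\pi'$ corrupt batch $j$ with probability $\lambda_j/K$, and let $\zeta_j$ be the indicator of that event.

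Put $u_i=t$ on $S$, and $u_i=\tau\zeta_j/\lambda_j$ for $i$ in a batch $j$ outside $S$. On such a batch, the two possible values of $u$ are at distance $\tau\sqrt{k_j}/\lambda_j<1$. By Hoeffding's lemma, $u$ is a $(t,S)$-witness for $\pi'$. A draw from $\pi$ can be coupled to contain one from $(\pi')^{\cup K}$, so Lemma~\ref{lem:gauss} gives the first bound. For regression, replace $K$ by $K'$ and use the lower bound argument of Section~\ref{sec:reg}. It needs only the witness, and if $t<n^{-1/2}$ it applies with $S=[n]$ and no corruption.

For the upper bound, let $\tau$ be optimal in \eqref{eq:clc}, and let $w$ be uniform on $\{i:\lambda_i^*\le\tau\}$. Write $w^j$ for the restriction of $w$ to batch $j$. Then $\sum_j\lambda_j\|w^j\|_1\le1/100$ and $\sum_j\lambda_j\|w^j\|_2\le\tau$. Let $\cA$ consist of the vectors $w-\sum_{j\in U}w^j$, over all sets $U$ of batches with
\[
\sum_{j\in U}\|w^j\|_1\le1/4,\qquad\sum_{j\in U}\|w^j\|_2\le20\tau.
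\]
By Markov's inequality, $\cA$ evades $\pi$. Its width is at most $20\tau$ times the expected maximum absolute value of $n$ standard Gaussians, which is $O(\tau\sqrt{\log(2n)})$.

(b) Let $w$ be uniform, and let $\cA$ consist of the trimmings $w-\one_B/m^2$. There are at most $m^{2k}$ of them, each at distance $k/m^2$ from $w$. So $\GW(\cA)\le2k^{3/2}\sqrt{\log m}/m^2$, which gives the upper bound.

The term $d/m^2$ in the lower bound is the rate without corruption. It dominates the other term if $k<K$. Otherwise let $k'=\lfloor k/K\rfloor$ and $p=k'/m$, and let $\pi'$ be the same model with $k'$ in place of $k$. Under $\pi'$, put $u=\one_{A\times A'}/\sqrt{k'}$ and $t=p^2/\sqrt{k'}$. Then
\[
\sqrt{k'}\,(u-t\one)=(\one_A-p\one)\otimes\one_{A'}+p\one\otimes(\one_{A'}-p\one).
\]
The coordinates of $\one_A$ are negatively associated, so $\E e^{\ip y{\one_A-p\one}}\le e^{\|y\|_2^2/8}$. The same holds for $A'$. Apply this first to $A$ given $A'$, and then to $A'$, using $\|\one_{A'}\|_2^2=k'$ and $\|p\one\|_2^2\le k'$. It follows that $u-t\one$ is sub-Gaussian, so $u$ is a $(t,\emptyset)$-witness for $\pi'$.

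In $K$ attacks from $\pi'$, the workers involved can be extended at random to a uniform $k$-set, and so can the tasks. Lemma~\ref{lem:gauss} therefore gives a lower bound of order $t^2=k'^3/m^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Assume that the supremum is finite, and let $t^2$ be a large constant multiple of it. By Lemma~\ref{lem:gauss}, every $(t,S)$-witness for every law on $\cB$ has $|S|>3d/t^2$. So by \eqref{eq:cert}, each $\pi$ with full support on $\cB$ admits a certificate with $\|w\|_\infty\le t^2/d$ and expected cost below $t/40$. An arbitrary $\pi$ can be averaged with the uniform law on $\cB$. Since costs are nonnegative, it admits such a certificate on $\cB$ with expected cost below $t/20$.

The certificates on $\cB$ with $\|w\|_\infty\le t^2/d$ form a convex set, on which $\mathrm{cost}(B)$ is linear. By Sion's theorem, one of them has $\mathrm{cost}(B)\le t/4$ for every $B\in\cB$. Lemma~\ref{lem:cert} then gives a family of trimmings of width at most $t/4$ that handles every $B\in\cB$. The event in Proposition~\ref{prop:upper} depends only on the clean samples, so its conclusion holds however $B$ is chosen. Hence $L_{\mathsf{adp}}(\cB)\lesssim d\|w\|_2^2+t^2\lesssim t^2$.
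\end{proof}

\end{document}
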